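# Dynamic Pricing with Few Experiments: A $T^{1/6}$ Threshold for Semi-myopic Policies with a Known Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices one product over a known horizon of $T$ periods. Demand is linear, with unknown parameters and Gaussian shocks. Call a period an *experiment* if the price charged differs from the greedy least squares price. The standard policies with near-$\sqrt T$ regret allow at least order $\sqrt T$ experiments. We show that with at most $N\ge(\log T)^{25}$ experiments, the smallest worst-case regret is of order $\sqrt T+T/N^3$, up to logarithmic factors. The worst case is taken over a compact region in the interior of the parameter rectangle. Thus, up to logarithmic factors, $T^{1/6}$ experiments are necessary and sufficient for $\sqrt T$ regret. The lower bound allows experiments of arbitrary size and adaptive timing. The matching policy induces incomplete learning on purpose and later lets the greedy rule correct itself. In the same setting, near-$\sqrt T$ regret is attainable with a cumulative squared deviation from the greedy price that is only polylogarithmic in $T$.

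**Keywords:** Dynamic pricing, incomplete learning, price experimentation, least squares, lower bounds.

## 1 Introduction

**Overview of the problem.** A seller who does not know its demand curve can fit a line to past sales and charge the price that is optimal for that line. This rule, greedy iterated least squares (ILS), may settle on a wrong price. Keskin and Zeevi (2014) repair it with two conditions: the sum of squared deviations of prices from their average should be at least of order $\sqrt t$, and the sum of squared deviations from the greedy prices should be at most of order $\sqrt t$. Every policy meeting both conditions has regret $O(\sqrt T\log T)$, and no policy has worst-case regret below order $\sqrt T$.

The regret guarantee therefore leaves little room for improvement. We ask how far the other half of the result can be improved: how close to greedy can a policy be and still have regret near $\sqrt T$?

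**Focus on the amount of experimentation.** The simplest measure is the number $N$ of periods in which the greedy price is overridden. An experiment yields a bounded amount of information, which suggests that $N$ experiments leave a regret of order $T/N$ and that $\sqrt T$ of them are needed. This reasoning ignores the information generated by the greedy prices that follow an experiment. We determine how much of that information a seller can obtain, and find that the correct rate is $\sqrt T+T/N^3$, up to logarithmic factors.

**Related literature.** Greedy ILS originates with Anderson and Taylor (1976). Its inconsistency was shown by Lai and Robbins (1982) and, for pricing, by den Boer and Zwart (2014). Self-confirming beliefs and uninformative prices are studied by Kiefer and Nyarko (1989), Harrison, Keskin and Zeevi (2012), and Keskin and Zeevi (2018). The neutral price of Section 3.1 is a finite-sample relative of these notions.

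The closest results are those of Broder and Rusmevichientong (2012), den Boer and Zwart (2014), and Keskin and Zeevi (2014). Their policies either schedule order $\sqrt T$ test prices or permit a perturbation of size about $t^{-1/4}$ in every period. Greedy rules can succeed without experiments when variation comes from covariates (Qiang and Bayati 2016; Bastani, Bayati and Khosravi 2021) or from dispersed offline data (Bu, Simchi-Levi and Xu 2022). Our seller has neither. Bu et al. also show that a large sample at one price is more useful the farther that price lies from the optimum, extending the incumbent-price analysis of Keskin and Zeevi (2014). Our construction uses this effect, with the greedy rule itself producing the large sample.

Cheung, Simchi-Levi and Wang (2017) limit the number of price *changes*, which is a different constraint because a constant price is generally not greedy. Departures from myopic behavior are measured by Rosenberg, Solan and Vieille (2009) in discounted Bayesian problems and by Wang and Huang (2018) in finite-armed bandits.

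**Main contributions and organization of the paper.** Our results concern one product, Gaussian shocks, and parameters away from the boundary of the parameter rectangle. Section 2 states the model. Section 3 contains two main results.

First, for $\log T\le A\le T^{1/6}$, every policy whose absolute deviations from the greedy price sum to at most $A$ has worst-case regret at least $cT/A^3$ (Theorem 1).

Second, a policy that knows $T$ attains this bound up to logarithmic factors, after an initial phase of polylogarithmic length (Theorem 2). One version of it has regret near $\sqrt T$ and only a polylogarithmic sum of squared deviations.

Theorem 3 combines the two. Section 4 discusses their limits, and the appendices contain the proofs.

## 2 Problem Formulation

**Basic model elements.** In period $t$ the seller charges $p_t\in[\ell,u]$, where $0<\ell<u$, and observes
$$D_t=\alpha+\beta p_t+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}\mathcal N(0,\sigma^2),\quad\sigma>0 .$$
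The parameter $\theta=(\alpha,\beta)$ lies in a compact rectangle $\Theta\subset(0,\infty)\times(-\infty,0)$, on which the optimal price $\varphi(\theta)=-\alpha/(2\beta)$ belongs to $(\ell,u)$. We evaluate policies on a compact set $\Theta_0$ that has nonempty interior and lies in the interior of $\Theta$.

**Pricing policies and performance metric.** Two prices $p_1\ne p_2$ are fixed. For $t\ge2$, a policy $\pi$ chooses $p_{t+1}$ as a measurable function of the first $t$ observations, which generate the $\sigma$-field $\mathcal F_t$. The policy may depend on $T$. Its worst-case regret is
$$\Delta^\pi(T)=\sup_{\theta\in\Theta_0}\ |\beta|\,\mathbb E_\theta\sum_{t=1}^T\big(p_t-\varphi(\theta)\big)^2 .$$
Theorem 1 of Keskin and Zeevi (2014), applied to a rectangle inside $\Theta_0$, gives
$$\Delta^\pi(T)\ge c\sqrt T\qquad\text{for every }\pi\text{ and }T\ge3. \tag{2.1}$$
Throughout, $c$, $C$ and $T_0$ are positive constants depending only on $\ell,u,\sigma,\Theta,\Theta_0,p_1,p_2$. They may change from line to line, and we assume $T\ge T_0$. We write $a\asymp b$ for $cb\le a\le Cb$.

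**Greedy ILS.** Let $v(p)=(1,p)^{\mathsf T}$ and $\mathcal J_t=\sum_{s\le t}v(p_s)v(p_s)^{\mathsf T}$. Let $\bar p_t$ be the average price, and let $J_t=\sum_{s\le t}(p_s-\bar p_t)^2$ be the information metric. Then
$$v(a)^{\mathsf T}\mathcal J_t^{-1}v(b)=\frac1t+\frac{(a-\bar p_t)(b-\bar p_t)}{J_t},\qquad \operatorname{tr}\mathcal J_t^{-1}\le\frac{1+u^2}{J_t}. \tag{2.2}$$
Denote the least squares estimate by $\hat\theta_t=(\hat\alpha_t,\hat\beta_t)$ and its Euclidean projection onto $\Theta$ by $\vartheta_t$. The greedy price is $g_t=\varphi(\vartheta_t)$.

**Experimentation budgets.** The seller's *deviation* at time $t$ is $d_t=p_{t+1}-g_t$, for $2\le t<T$. For $0\le q\le2$ define
$$\Delta_q^*(T,B)=\inf\Big\{\Delta^\pi(T):\ \sum_{t=2}^{T-1}|d_t|^q\le B\ \text{ almost surely}\Big\},$$
with $0^0=0$. The case $q=0$ counts experiments. The case $q=2$ is the quantity in condition (ii) of Keskin and Zeevi's Theorem 2. The laws of the data under different $\theta\in\mathbb R^2$ are equivalent, so "almost surely" is unambiguous.

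## 3 Analysis of Pricing with Few Experiments

### 3.1 The Neutral Price

Let $m_t(p)=\hat\alpha_t+2\hat\beta_tp$ be the estimated marginal revenue at $p$. A new observation at $p$ leaves this estimate unchanged, whatever the demand, exactly when $v(2p)^{\mathsf T}\mathcal J_t^{-1}v(p)=0$. Equivalently, $\sum_{s\le t}(p_s-p)(p_s-2p)=0$. When this equation has real roots, we call the larger one,
$$r_t=\tfrac14\Big(3\bar p_t+\sqrt{\bar p_t^2-8J_t/t}\Big),$$
the *neutral price*. As long as the projection is inactive, a greedy price equal to $r_t$ stays where it is.

Put $z_t=g_t-r_t$ and $W_t=m_t(r_t)$, so that $W_t=2|\hat\beta_t|z_t$ whenever $\hat\theta_t\in\Theta$. Also put
$$x_t=p_{t+1}-\bar p_t,\qquad y_t=p_{t+1}-r_{t+1},\qquad e_{t+1}=D_{t+1}-\hat\theta_t\cdot v(p_{t+1}).$$
Note that $J_{t+1}$, $r_{t+1}$, $x_t$ and $y_t$ are $\mathcal F_t$-measurable. Time $t$ is *regular* if $\hat\theta_t\in\Theta$ and each of $1/t$, $J_t/t$ and $|g_t-\bar p_t|$ is at most a small constant $c_0$.

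**Lemma 1 (dynamics of the neutral price)** *One can choose $c_0$ so that at every regular time, and for every $p_{t+1}\in[\ell,u]$, both $r_t$ and $r_{t+1}$ exist and the following hold.*

*(a) $r_{t+1}-r_t=\mu_t(z_t+d_t)$ with $|\mu_t|\le\min\{C/t,1/2\}$, and hence $y_t=(1-\mu_t)(z_t+d_t)$. If $|d_t|\le c_0$, then $1/(3t)\le\mu_t\le2/t$.*

*(b) $W_{t+1}=m_t(r_{t+1})+\gamma_ty_te_{t+1}/J_{t+1}$, where $\gamma_t=2r_{t+1}-\bar p_{t+1}\in[\ell/2,u]$.*

*(c) $|\bar p_t-r_t|+|x_t-y_t|\le CJ_t/t$. For every $s$, the sum of $y_t^2$ over regular times $t<s$ is at most $CJ_s$.*

Under greedy pricing $y_t$ is proportional to $W_t$. The noise in (b) is then multiplicative, and zero is an absorbing value of $W_t$. An experiment moves $W_t$ away from zero.

### 3.2 A Lower Bound on Regret

Fix an interior point $\theta_0=(\alpha_0,\beta_0)$ of $\Theta_0$. Let $U(\rho)$ be the closed disk of radius $\rho$ around it, and fix $\rho_0>0$ with $U(\rho_0)\subset\Theta_0$. Give $\theta$ the Lebesgue prior on $\mathbb R^2$, restrict the joint measure of $\theta$ and the data to $\{\hat\theta_2\in U(\rho_0)\}$, and normalize. This defines a probability measure $\mathbb Q$. Under $\mathbb Q$, the estimate $\hat\theta_2$ is uniform on $U(\rho_0)$, and the law of $\theta$ given $\mathcal F_t$ is $\mathcal N(\hat\theta_t,\sigma^2\mathcal J_t^{-1})$.

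**Lemma 2 (regret in terms of information)** *For every policy,*
$$\Delta^\pi(T)\ge cT\,\mathbb E_{\mathbb Q}\big[J_T^{-1};\ \hat\theta_T\in U(\rho_0/2)\big].$$

The main step is to show that a small budget cannot rule out a small value of $J_T$.

**Lemma 3 (persistence of incomplete learning)** *Let $\log T\le A\le T^{1/6}$, and suppose that*
$$\sum_{t=2}^{T-1}\min\Big\{|d_t|,\ \frac{T}{A^5}\,d_t^2\Big\}\le A\qquad\text{almost surely}. \tag{3.1}$$
*Then $\mathbb Q\big\{J_T\le CA^2,\ \hat\theta_T\in U(\rho_0/2)\big\}\ge c/A$.*

The two lemmas immediately give our first theorem.

**Theorem 1 (lower bound on regret)** *Let $T\ge T_0$ and $\log T\le A\le T^{1/6}$. Every policy satisfying (3.1), and in particular every policy with $\sum_t|d_t|\le A$ almost surely, has $\Delta^\pi(T)\ge cT/A^3$.*

**Remark** The proof bounds the average regret over $\Theta_0$. It therefore also covers randomized policies, by conditioning on the random seed.

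### 3.3 An ILS Variant That Attains the Bound

Let $\Lambda=\lceil(\log T)^2\rceil$, $n=2\Lambda^8+3$, $n'=\Lambda^{12}$, $H=\lceil\sqrt T\rceil$ and $t_k=Hk^3$. *Block* $k$ consists of the times $t_k\le t<t_{k+1}$.

**Example: ILS with delayed testing.** The policy has integer parameters $A,\nu\in[1,T^{1/6}]$. Put $\eta=(u-\ell)/(2\nu)$.

1. *Initial design.* Charge $p_3=p_1$. Let $\lambda$ equal $1$ plus $(u-\ell)/(8u)$ times the fractional part of $D_1-D_3$. In periods $4,\dots,n$, alternate between two prices chosen so that $\bar p_n=\lambda(\ell+u)/2$ and $J_n=n\lambda^2(u-\ell)^2/16$. These prices equal $\lambda\big(\frac{\ell+u}2\pm\frac{u-\ell}4\big)+O(1/n)$, so they are feasible.
2. *Stalling.* For $n\le t<n'$, charge $p_{t+1}=g_t$. For $n'\le t<2n'$, charge $p_{t+1}=r_t+\Lambda^3(g_t-r_t)$, or $g_t$ if that price is undefined or infeasible.
3. *Delayed testing.* For $t\ge2n'$, charge $p_{t+1}=g_t$ except at the *test times*
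$$t=t_k+i\lfloor Hk^2/\nu\rfloor,\qquad 1\le k\le A,\quad 0\le i<\nu .$$
At a test time, shift $g_t$ by $\eta$ in the direction of the midpoint of $[\ell,u]$, upward in case of a tie.

The policy uses $T$, but not $\sigma$ or $\Theta_0$. On every sample path,
$$\sum_t|d_t|^q\le C\big(\Lambda^{12}+A\nu^{1-q}\big),\qquad 0\le q\le 2. \tag{3.2}$$

Fix $\theta\in\Theta_0$, and write $p^*=\varphi(\theta)$ and $\delta=|r_H-p^*|$. Appendix B defines events $G\subset G_H$, with $G_H\in\mathcal F_H$ and $\mathbb P_\theta(G^c)\le CT^{-2}$, for which the next three lemmas hold.

**Lemma 4 (stalling at a dispersed price)** *On $G_H$ we have $|W_H|\le T^{-3}$ and $J_H\le C\Lambda^{12}$. Moreover, $\mathbb P_\theta(G_H\cap\{\delta\le x\})\le C\Lambda^6x$ for all $x\ge1/T$.*

**Lemma 5 (quadratic return on experiments)** *On $G$ we have $J_t\ge c\Lambda^{-4}\min\{t/H,A^3\}^{2/3}$ for $n\le t\le T$.*

Let $\zeta$ be the first $t\in[H,T]$ with $|r_t-r_H|\ge\delta/2$, and let $\zeta=T$ if there is none.

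**Lemma 6 (information released by an escape)** *Suppose that $G_H$ holds and $\delta\ge\Lambda^3/A$. Then $\zeta\le CH\Lambda^9\delta^{-3}$ on $G$, and*
$$\mathbb E_\theta\big[J_\zeta^{-1};\ G\cap\{\zeta<T\}\ \big|\ \mathcal F_H\big]\le\frac{C\Lambda^{18}}{H\delta}.$$

**Theorem 2 (performance of delayed testing)** *For $T\ge T_0$ and all integers $A,\nu\in[1,T^{1/6}]$, ILS with delayed testing satisfies (3.2) and $\Delta^\pi(T)\le C(\log T)^{52}\,T/A^3$.*

**Theorem 3 (minimum amount of experimentation)** *Let $T\ge T_0$.*

*(i) If $0\le q\le1$ and $B\ge(\log T)^{25}$, then*
$$c\Big(\sqrt T+\frac T{B^3}\Big)\le\Delta_q^*(T,B)\le C(\log T)^{52}\Big(\sqrt T+\frac T{B^3}\Big).$$

*(ii) If $0\le q\le2$ and $\upsilon(q)=\min\{1,2-q\}/6$, then*
$$\Delta_q^*\big(T,\,T^{\upsilon(q)}(\log T)^{25}\big)\le C\sqrt T(\log T)^{52}.$$
*For each fixed $\varepsilon\in(0,1/6)$ and all sufficiently large $T$,*
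$$\Delta_q^*\big(T,\,T^{\upsilon(q)-6\varepsilon}\big)\ge cT^{1/2+3\varepsilon}.$$

### 3.4 Qualitative Insights

The two explanations below are informal and are not used in the proofs.

**The value of being stuck.** Suppose that greedy ILS has charged a price at distance $\delta$ from $p^*$ for $t$ periods. The seller then effectively has an incumbent price. If an experiment dislodges the estimate, the greedy price moves toward $p^*$, and it takes order $t$ periods for the average price to follow. Those periods add order $t\delta^2$ to $J_t$ with no further deviation. Waiting $\sqrt T$ periods before the first test makes this amount large enough, at a cost of order $\sqrt T$.

**The origin of the cube.** Near a stall, $J_tW_t$ resembles a Brownian motion run on the clock $J_t$, with drift of order $\delta$ and absorption at zero. An experiment of size $d$ restarts it at distance about $|d|$ from zero, from where it escapes with probability about $|d|\delta$. A total budget $A$ therefore often fails when $\delta$ is of order $1/A$. This happens with probability of order $1/A$ and then costs order $T/A^2$.

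## 4 Concluding Remarks

**On the assumptions.** The lower bound applies whether or not the seller knows $T$, and it remains valid if the worst case is taken over all of $\Theta$. The construction uses $T$ and controls regret only at that horizon. Its analysis also needs the projection onto $\Theta$ to be inactive, which is why $\Theta_0$ avoids the boundary. The guarantee of Keskin and Zeevi (2014) has neither restriction, and it covers light-tailed shocks and several products. Our powers of $\log T$ are large and have not been optimized, so the policy identifies the right exponents but is not a practical recommendation.

**Discussion of main contributions.** With a known horizon, and up to logarithmic factors in regret, the $\sqrt T$ allowance for squared deviations from the greedy price can be reduced to a power of $\log T$. The number of experiments can be reduced from $\sqrt T$ to $T^{1/6}$, and no smaller power of $T$ suffices.

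## Appendix A: Proofs of the Results in Sections 3.1 and 3.2

**Proof of Lemma 1.** Drop the index $t$, use primes for time $t+1$, and write $p=p_{t+1}$. We have
$$\bar p'-\bar p=\frac{x}{t+1},\qquad J'-J=\frac{t\,x^2}{t+1},$$
so the pair $(\bar p,J/t)$ changes by $O(1/t)$. For small $c_0$, the neutral price is a smooth function of this pair on the relevant range. Hence $r$ and $r'$ exist, $0\le\bar p-r\le CJ/t$, and $|r'-r|\le C/t$.

Since $J\ge J_2$, these bounds give the range of $\gamma$ and the first claim in (c). The second claim follows from $\sum_{t<s}x_t^2\le2J_s$ and $\sum_{t<s}J_t^2/t^2\le\sum_t\min\{u^4,J_s^2/t^2\}\le CJ_s$.

The smaller root of the quadratic defining $r$ is $r^-=3\bar p/2-r$. The equation defining $r'$ reads
$$2t(r'-r)(r'-r^-)=(p-r')(2r'-p).$$
Thus $r'-r=\mu(p-r)$, where $\mu=\chi/(t+\chi)$ and $\chi=(2r'-p)/(2r'-2r^-)$. The denominator of $\chi$ is $\bar p+O(c_0)$. So $|\chi|\le C$, and $\chi=1+O(c_0)$ when $|d|\le c_0$. This proves (a).

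Finally, $\hat\theta'-\hat\theta=\mathcal J'^{-1}v(p)e_{t+1}$ and $v(2r')^{\mathsf T}\mathcal J'^{-1}v(r')=0$. Therefore
$$W'-m_t(r')=e_{t+1}\,v(2r')^{\mathsf T}\mathcal J'^{-1}\big(v(p)-v(r')\big),$$
and (2.2) gives (b). ■

**Proof of Lemma 2.** The loss at price $p$ is $(\alpha+2\beta p)^2/(4|\beta|)$. Averaging over $\Theta_0$ and using convexity in $p$,
$$\Delta^\pi(T)\ge cT\,\mathbb E_{\mathbb Q}\big[(\alpha+2\beta\bar p_T)^2;\ \theta\in\Theta_0\big].$$
Given $\mathcal F_T$, write $\theta=\hat\theta_T+\sigma\mathcal J_T^{-1/2}Z$ with $Z$ standard Gaussian. Because $\mathcal J_T\succeq\mathcal J_2$, the conditions $\hat\theta_T\in U(\rho_0/2)$ and $\|Z\|\le c$ imply $\theta\in\Theta_0$.

By symmetry, $\mathbb E[(a+w\cdot Z)^2;\|Z\|\le c]$ is at least a constant times $\|w\|^2$, for every $a$ and $w$. In our case $\|w\|^2=\sigma^2(1/T+\bar p_T^2/J_T)\ge c/J_T$. ■

**Proof of Lemma 3.** Let $\xi=A^5/T$ and $\varphi_0=\varphi(\theta_0)$. By (3.1), the deviations with $|d_t|\ge\xi$ have absolute sum at most $A$. The others have sum of squares at most $A\xi\le1$. Hence, for $s\ge A^2$,
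$$\sum_td_t^2\le CA,\qquad\sum_{t<s}|d_t|\le2\sqrt s,\qquad\sum_{t\ge s}\frac{|d_t|}t\le\frac3{\sqrt s}. \tag{A.1}$$

We use six constants, chosen in the order $K,\rho_1,\rho_2,j_0,M,\rho$. The constants $K,j_0,M$ are large. The others are small, with $\rho_1\le\rho_0/2$ and $\rho\le\min\{\rho_1,1/M\}$. Until the last paragraph of the proof, $c$ and $C$ do not depend on these six, except that they may depend on $K$ once it is fixed in Step 2.

*Step 1: The estimate stays near $\theta_0$ with positive probability.* We claim that for every policy
$$\mathbb Q\{\hat\theta_t\in U(\rho)\text{ for all }2\le t\le T\}\ge c_\rho, \tag{A.2}$$
where $c_\rho>0$ does not depend on the policy or on $T$. Under $\mathbb Q$, the estimate is a martingale with conditionally Gaussian increments of covariance $\sigma^2(\mathcal J_t^{-1}-\mathcal J_{t+1}^{-1})$. The innovation $e_{t+1}$ is conditionally centered Gaussian, with variance in $[\sigma^2,C]$.

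Let $a$ be a small multiple of $\rho$, let $j$ be a large multiple of $\rho^{-2}$, and let $s$ be a large integer depending on $a$ and $j$. The increments have bounded covariance. So $\hat\theta_2,\dots,\hat\theta_s\in U(a)$ with probability bounded below in terms of $a$ and $s$. Condition on such a history.

From time $s$ on, $\hat\beta_t$ can be represented as a Brownian motion sampled during a time interval of length $\sigma^2/J_2$. It therefore stays within $a$ of $\hat\beta_s$ with probability at least some $c_a>0$ that does not depend on $s$.

The quantity $w_t=(\hat\theta_t-\theta_0)\cdot v(\bar p_t)$ satisfies
$$w_{t+1}-w_t=(\hat\beta_t-\beta_0)(\bar p_{t+1}-\bar p_t)+e_{t+1}/(t+1).$$
Let $s'$ be the first $t\ge s$ with $J_t\ge j$ or $t=T$. By Cauchy–Schwarz, the total variation of $\bar p_t$ on $[s,s']$ is at most $\sqrt{2(j+u^2)/s}\le1$. By Doob's inequality, the partial sums of $e_{t+1}/(t+1)$ from time $s$ stay within $a$ of zero, except with probability $C/(sa^2)\le c_a/2$. So with probability at least $c_a/2$, the estimate remains in $U(Ca)\subset U(\rho/2)$ through time $s'$.

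After $s'$, the total variance of the estimate is at most $C/j$ by (2.2). Doob's inequality keeps it in $U(\rho)$ with conditional probability at least $1/2$. This proves (A.2).

*Step 2: Find a time at which the greedy price is nearly neutral.* Let $s_0=\lceil A^2/\rho^2\rceil$, which is less than $T$. If $t\ge s_0$ and $\hat\theta_2,\dots,\hat\theta_t\in U(\rho)$, then (A.1) gives
$$|\bar p_t-\varphi_0|\le C\rho,\qquad J_t+A^2\le C\rho^2t. \tag{A.3}$$
Such a time is regular and has $|z_t|\le C\rho$.

Let $E_0=\{\hat\theta_2,\dots,\hat\theta_{s_0}\in U(\rho)\}$. On $E_0$, let $\tau$ be the first $t\ge s_0$ at which $t=T$, or $\hat\theta_t\notin U(\rho)$, or
$$J_t\ge j_0\quad\text{and}\quad J_tz_t^2\le K. \tag{A.4}$$
If $J_{s_0}<j_0$, then $J_\tau\le j_0+u^2$, because $(j_0+u^2)C\rho^2\le K$ for small $\rho$.

Now consider $E_1=E_0\cap\{J_{s_0}\ge j_0\}$. On this event, for $s_0\le t<\tau$,
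$$\mathbb E_{\mathbb Q}\big[(\alpha+2\beta p_{t+1})^2\mid\mathcal F_t\big]\le Cd_t^2+C/J_t\le Cd_t^2+Cz_t^2/K .$$
By Lemma 1 and (A.1), the sum of these $z_t^2$ is at most $C(J_\tau+A)$. In the other direction,
$$\sum_{t\le\tau}(\alpha+2\beta p_t)^2\ge4\beta^2\sum_{s_0\le t<\tau}(J_{t+1}-J_t).$$
Here $J_{t+1}-J_t$ is $\mathcal F_t$-measurable and $\mathbb E_{\mathbb Q}[\beta^2\mid\mathcal F_t]\ge\hat\beta_t^2\ge c$. The first $s_0$ terms on the left have total expectation at most $Cs_0$. Consequently
$$\mathbb E_{\mathbb Q}[J_\tau;E_1]\le Cs_0+(C/K)\,\mathbb E_{\mathbb Q}[J_\tau;E_1].$$
Fix $K$ so that $C/K\le1/2$. By Markov's inequality and (A.2), there is a constant $C_\rho$ such that the $\mathcal F_\tau$-event
$$E=E_0\cap\{\hat\theta_\tau\in U(\rho),\ J_\tau\le C_\rho A^2\}$$
has probability at least $c_\rho/2$.

On $E\cap\{\tau=T\}$ the event in the lemma occurs. For the rest of the proof, condition on a history up to $\tau$ in $E\cap\{\tau<T\}$. Then (A.4) holds at $\tau$.

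*Step 3: Change measure.* Let $L=M(J_\tau+A^2)$. By (A.3) and $\rho\le1/M$,
$$L/\tau\le C\rho,\qquad L/\sqrt\tau\le C\sqrt{L/M}. \tag{A.5}$$
Let $\tau^*$ be the first $t\ge\tau$ with $t=T$, or $J_t>L$, or $\hat\theta_t\notin U(\rho_1)$. Then $J_{\tau^*}\le2L$. By Cauchy–Schwarz, the total variation of $\bar p_t$ on $[\tau,\tau^*]$ is at most $C\sqrt\rho$. So all times in $[\tau,\tau^*)$ are regular, with $|z_t|\le C(\rho_1+\sqrt\rho)$. Likewise, by Lemma 1, both $\sum|y_t|/t$ and the total variation of $r_t$ over this range are at most $C\sqrt\rho$.

Define
$$I_t(p)=\Big(\frac1t+\frac{(2p-\bar p_t)^2}{J_t}\Big)^{-1},\qquad\Gamma_t(p)=\sqrt{I_t(p)}\,\exp\Big(-\frac{I_t(p)m_t(p)^2}{2\sigma^2}\Big).$$
Up to a constant factor, $\Gamma_t(p)$ is the posterior density of $\alpha+2\beta p$ at zero. For $p$ between $r_t$ and $r_{t+1}$ we have $I_t(p)\asymp J_t$ and $|\partial_p\log I_t(p)|\le C$. Also $I_{t+1}(r_{t+1})\asymp J_{t+1}\asymp J_t$.

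Form $\widetilde{\mathbb Q}$ by multiplying the conditional $\mathbb Q$-density of $D_{t+1}$ by $\Gamma_{t+1}(r_{t+1})/\Gamma_t(r_{t+1})$, for $\tau\le t<\tau^*$. By Bayes' rule, the product is the predictive density given that $r_{t+1}$ is the optimal price. This is Doob's $h$-transform with a moving target.

Write $I=I_t(r_{t+1})$ and $I'=I_{t+1}(r_{t+1})$. Under $\mathbb Q$, the variable $W_{t+1}$ is conditionally Gaussian with mean $m_t(r_{t+1})$ and variance $\sigma^2(1/I-1/I')$. Completing the square, under $\widetilde{\mathbb Q}$ it is Gaussian with mean $m_t(r_{t+1})I/I'$ and variance $\sigma^2(I'-I)/I'^2$. Put
$$S_t=I_t(r_t)W_t,\qquad\widetilde S_t=I_t(r_{t+1})m_t(r_{t+1}).$$
Then under $\widetilde{\mathbb Q}$,
$$S_{t+1}=\widetilde S_t+X_t,\qquad X_t\mid\mathcal F_t\sim\mathcal N(0,s_t^2),\qquad s_t^2=\sigma^2(I'-I)\asymp y_t^2. \tag{A.6}$$
The last relation follows from Lemma 1(b). That identity also shows that under $\widetilde{\mathbb Q}$, the innovation $e_{t+1}$ has conditional variance at most $C$ and conditional mean at most $C|y_t|$ in absolute value.

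Treating $|d_t|\le c_0$ and $|d_t|>c_0$ separately, Lemma 1(a) gives
$$|g_t-r_{t+1}|\le\Big(1-\frac1{3t}\Big)|z_t|+\frac{C|d_t|}t .$$
Moreover, $I_t(r_{t+1})/I_t(r_t)\le1+C(|z_t|+|d_t|)/t$. Choose $\rho_1$ and $\rho$ small enough that $C|z_t|\le1/3$. Multiplying the two bounds gives
$$\max\Big\{1,\frac{I_t(r_{t+1})}{I_t(r_t)}\Big\}\,|m_t(r_{t+1})|\le|W_t|+\frac{C|d_t|}t,\qquad |\widetilde S_t|\le|S_t|+\frac{CJ_t|d_t|}t. \tag{A.7}$$

*Step 4: Control the estimate and the likelihood ratio.* Let $N_t=\sum_{\tau\le i<t}\operatorname{sgn}(\widetilde S_i)X_i$, with $\operatorname{sgn}0=1$. At each step, either $|S_{t+1}|=|\widetilde S_t|+N_{t+1}-N_t$ or $|S_{t+1}|\le|N_{t+1}-N_t|$. Summing from the last step of the second kind, and using (A.1) and (A.7),
$$|S_t|\le|S_\tau|+4\max_{i\le t}|N_i|+CJ_t/\sqrt\tau,\qquad\tau\le t\le\tau^*. \tag{A.8}$$
Here $|S_\tau|\le C\sqrt{J_\tau}$ by (A.4). Since $J_{t+1}$ is $\mathcal F_t$-measurable, Doob's inequality, (A.6) and Lemma 1(c) give, for every $j>0$,
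$$\widetilde{\mathbb E}\max\{N_t^2:\ t\le\tau^*,\ J_t\le j\}\le Cj. \tag{A.9}$$

Let $\bar D_t$ be the average demand. Each of the following events has $\widetilde{\mathbb Q}$-probability at least $7/8$.

- $|N_t|\le\rho_2J_t$ for all $t\le\tau^*$. Indeed, (A.9) with $j=2^ij_0$, $i\ge1$, bounds the failure probability by $C/(\rho_2^2j_0)$.
- $|N_t|\le C\sqrt L$ for all $t\le\tau^*$. This is (A.9) with $j=2L$.
- $|\bar D_t-\bar D_\tau|\le\rho_2+C\sqrt\rho$ for all $t\le\tau^*$. Here $\bar D_{t+1}-\bar D_t=\hat\beta_t(\bar p_{t+1}-\bar p_t)+e_{t+1}/(t+1)$. The predictable parts have absolute sum at most $C\sqrt\rho$, and the martingale part has variance at most $C/\tau\le C\rho^2$.

Suppose that all three occur. By (A.8), for $\tau\le t\le\tau^*$ the vector $(W_t,\bar D_t,r_t,\bar p_t)$ is within $C(\rho_2+j_0^{-1/2}+\sqrt\rho)$ of $(0,\alpha_0/2,\varphi_0,\varphi_0)$. The identities
$$\hat\beta_t=\frac{W_t-\bar D_t}{2r_t-\bar p_t},\qquad\hat\alpha_t=\bar D_t-\hat\beta_t\bar p_t$$
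map the latter vector to $\theta_0$. So our order of choosing constants ensures $\hat\theta_{\tau^*}\in U(\rho_1)$.

We also have $|S_t|\le C\sqrt L$ throughout, by (A.5) and (A.8). Then (A.7) implies
$$\log\frac{\Gamma_t(r_t)}{\Gamma_t(r_{t+1})}\le C|r_{t+1}-r_t|+C\sqrt L\,\frac{|d_t|}t+CL\,\frac{d_t^2}{t^2}.$$
The right side sums to at most $C$, by (A.1) and (A.5). The likelihood ratio therefore telescopes to
$$\frac{d\widetilde{\mathbb Q}}{d\mathbb Q}\le C\,\frac{\Gamma_{\tau^*}(r_{\tau^*})}{\Gamma_\tau(r_\tau)}\le C\sqrt L, \tag{A.10}$$
where (A.4) bounds the denominator from below.

*Step 5: Show that the information stays below $L$.* We adapt the weak-type square function argument of Burkholder (1966). Let $\tau'$ be the first $t\ge\tau$ with $J_t\ge A^2$ or $t=\tau^*$. Then $J_{\tau'}\le CL/M$, so (A.5), (A.8) and (A.9) give $\widetilde{\mathbb E}|S_{\tau'}|\le C\sqrt{L/M}$.

Let $F(x)=\sqrt{x^2+\xi^2}$. For $\tau'\le t<\tau^*$ we claim that
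$$\Phi_t:=\widetilde{\mathbb E}[F(S_{t+1})\mid\mathcal F_t]-F(\widetilde S_t)\le C\min\{|d_t|,d_t^2/\xi\}+C\xi A^{-4}+Ce^{-cA^4}. \tag{A.11}$$
Note that $s_t\le C(|\widetilde S_t|/J_t+|d_t|)$, that $|F'|\le1$, and that $F''(x)\le\min\{1/\xi,\xi/x^2\}$.

If $|d_t|\ge|\widetilde S_t|/J_t$, the claim follows from $\Phi_t\le\min\{s_t,s_t^2/\xi\}$. Otherwise $s_t\le C|\widetilde S_t|/J_t$, and $\Phi_t$ is the expectation of the first-order Taylor remainder of $F$ at $\widetilde S_t$. On $\{|X_t|\le|\widetilde S_t|/2\}$ this remainder is at most $2\xi X_t^2/\widetilde S_t^2$, which contributes at most $C\xi/J_t^2$. On the complement it is at most $2|X_t|$, which contributes at most $Ce^{-cJ_t^2}$. Since $J_t\ge A^2$, (A.11) follows. By (3.1) and $A\ge\log T$, the right side of (A.11) sums to at most $CA$.

Now define
$$f=\sqrt L-\frac{(2\sqrt L-F)_+^2}{4\sqrt L}=F-\frac{F^2}{4\sqrt L}+\frac{(F-2\sqrt L)_+^2}{4\sqrt L}.$$
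The function $f$ is 1-Lipschitz and nondecreasing in $|x|$. It satisfies $0\le f\le F$, and $f(x)\ge\frac34\sqrt L$ for $|x|\ge\sqrt L$.

Let $\tau''$ be the first $t\ge\tau'$ with $|S_t|>\sqrt L$ or $t=\tau^*$. For $\tau'\le t<\tau''$ we have $F(\widetilde S_t)\le\frac32\sqrt L$. Hence
$$\widetilde{\mathbb E}\big[(F(S_{t+1})-2\sqrt L)_+^2\mid\mathcal F_t\big]\le12s_t^4/L\le s_t^2/2,$$
while $\widetilde{\mathbb E}[F(S_{t+1})^2\mid\mathcal F_t]=F(\widetilde S_t)^2+s_t^2$. Together with (A.7), this gives
$$\widetilde{\mathbb E}[f(S_{t+1})\mid\mathcal F_t]\le f(S_t)+\frac{CL|d_t|}t+\Phi_t-\frac{s_t^2}{8\sqrt L}.$$
Summing, and using (A.1) and (A.5),
$$\widetilde{\mathbb E}\Big[f(S_{\tau''})+\frac1{8\sqrt L}\sum_{\tau'\le t<\tau''}s_t^2\Big]\le C\sqrt{L/M}.$$

On $\{J_{\tau^*}>L\}$ the bracket is at least $c\sqrt L$. This is clear if $\tau''<\tau^*$. If $\tau''=\tau^*$, it follows from (A.5) and
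$$L/2\le J_{\tau^*}-J_{\tau'}\le C\sum_{\tau'\le t<\tau''}s_t^2+CL^2/\tau,$$
which is a consequence of Lemma 1(c). Thus $\widetilde{\mathbb Q}\{J_{\tau^*}>L\}\le C/\sqrt M\le1/8$.

With $\widetilde{\mathbb Q}$-probability at least $1/2$, then, the three events of Step 4 occur and $J_{\tau^*}\le L$. In that case $\tau^*=T$, $J_T\le L$ and $\hat\theta_T\in U(\rho_1)$. By (A.10), this has conditional $\mathbb Q$-probability at least $c/\sqrt L$. All six constants are now fixed, so $L\le CA^2$ on $E$ and $\mathbb Q(E)\ge c$. The lemma follows. ■

**Proof of Theorem 1.** Lemmas 2 and 3 give $\Delta^\pi(T)\ge cT\cdot A^{-2}\cdot A^{-1}$. ■

## Appendix B: Proofs of the Results in Section 3.3

All $o(1)$ terms refer to $T\to\infty$ and are uniform in $\theta\in\Theta_0$, $A$ and $\nu$. We write $Y_t=J_tW_t$.

### B.1 The Events $G$ and $G_H$

**Estimation errors.** Let $\mathcal M_t=\sum_{s\le t}\epsilon_sv(p_s)$. By Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011), for a fixed positive definite $V$, with probability at least $1-T^{-2}$,
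$$\mathcal M_t^{\mathsf T}(V+\mathcal J_t)^{-1}\mathcal M_t\le2\sigma^2\log\Big(T^2\sqrt{\det(V+\mathcal J_t)/\det V}\Big)\qquad\text{for all }t .$$
Let $\omega$ be the first $t\ge2$ with $(\hat\theta_t-\theta)^{\mathsf T}\mathcal J_t(\hat\theta_t-\theta)>\Lambda$. Taking $V=\mathcal J_2\preceq\mathcal J_t$ shows that $\mathbb P_\theta(\omega\le T)\le T^{-2}$.

Since $J_n\asymp\Lambda^8$, for $n\le t<\omega$ we have $\hat\theta_t\in\Theta$ and
$$|g_t-p^*|\le C\sqrt{\Lambda/J_t}\le C\Lambda^{-7/2}. \tag{B.1}$$
Write $e_{t+1}=\epsilon_{t+1}+b_t$, where $b_t=(\theta-\hat\theta_t)\cdot v(p_{t+1})$. For the same $t$, (2.2) gives $b_t^2\le\Lambda(1/t+x_t^2/J_t)$. Hence
$$|b_t|=o(1),\qquad\sum_{n\le t<\omega\wedge T}b_t^2\le C\Lambda\log T\le\Lambda^2. \tag{B.2}$$

**Regularity.** Every $t\le T$ with $n'\le t<\omega$ is regular. Indeed, (B.1) gives $|\bar p_{n'}-p^*|\le C\Lambda^{-7/2}$ and $J_{n'}/n'\le C\Lambda^{-4}$. So $n'$ is regular and $|r_{n'}-p^*|\le C\Lambda^{-7/2}$.

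For $n'\le t<2n'$ we argue by induction. If $r_t$ and $g_t$ are within $C\Lambda^{-7/2}$ of $p^*$, then the stalling price is within $O(\Lambda^{-1/2})$ of $p^*$ and is feasible. By Lemma 1(a), $r_{t+1}=r_t+\Lambda^3\mu_tz_t$ lies between $r_t$ and $g_t$, so it obeys the same bound. All prices after period $n$ are thus $p^*+o(1)$, which preserves regularity.

After time $2n'$, only the test prices can fail to be $p^*+o(1)$. They make up an $o(1)$ fraction of every initial segment of periods.

**A contraction estimate.** At a non-test time $t\in[n',\omega)$ we have $p_{t+1}=r_t+\kappa_tz_t$, where $\kappa_t=\Lambda^3$ for $t<2n'$ and $\kappa_t=1$ afterwards. Lemma 1 gives
$$W_{t+1}=W_t(1-\kappa_t\mu_t)(1+a_te_{t+1}),\qquad a_t=\frac{\kappa_t\gamma_t(1-\mu_t)}{2|\hat\beta_t|J_{t+1}(1-\kappa_t\mu_t)}\asymp\frac{\kappa_t}{J_t}. \tag{B.3}$$
For $1/2\le\varpi<1$ and all real $x$,
$$|1+x|^\varpi\le1+\varpi x-c(1-\varpi)x^2+Cx^4 .$$
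This follows from Taylor's theorem for $|x|\le1/2$ and is immediate otherwise. Since $a_t\le C\Lambda^{-5}$, for $1/2\le\varpi\le1-1/\Lambda$ we obtain
$$\mathbb E_\theta\big[|1+a_te_{t+1}|^\varpi\mid\mathcal F_t\big]\le\exp\big(\varpi a_tb_t-c(1-\varpi)a_t^2\big). \tag{B.4}$$

For $\varpi=1/2$, the exponent is at most $Cb_t^2-ca_t^2$. So, from any fixed starting time, the products of $|1+a_te_{t+1}|^{1/2}\exp(ca_t^2-Cb_t^2)$ form a nonnegative supermartingale until $\omega$ or the next test. Apply the maximal inequality at level $T^3$ and take a union bound over starting times. By (B.2) and (B.3), with probability at least $1-T^{-2}$,
$$|W_t|\le|W_s|\exp\Big(C\Lambda^2-c\sum_{i=s}^{t-1}\Big(\frac{\kappa_i}i+\frac1{J_i^2}\Big)\Big) \tag{B.5}$$
whenever $n'\le s<t\le\omega\wedge T$ and $[s,t)$ contains no test time.

**Definition of the events.** Let $j_k=k^2/\Lambda^4$ and $\mathcal I_k=[t_{\lceil k/2\rceil},t_{k+1})$. The event $G$ requires $\omega>T$, the bound (B.5), and two further conditions for every $k$ with $\Lambda^5\le k\le A$ and $t_{k+1}\le T$:

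- (G1) At least half of the test times $t\in\mathcal I_k$ have $|\epsilon_{t+1}|\ge\sigma/2$.
- (G2) The sum of $\gamma_t|y_t|\epsilon_{t+1}$, over non-test times $t\in\mathcal I_k$ with $t<\omega$ and $J_{t+1}\le j_k$, has absolute value at most $\sqrt{\Lambda j_k}$.

For each $k$, these conditions fail with probability at most $Ce^{-c\Lambda}$. For (G1) this is Hoeffding's inequality, since $\mathbb P(|\epsilon_t|\ge\sigma/2)>0.6$. The sum in (G2) is a martingale with conditionally Gaussian increments and total conditional variance at most $Cj_k$, by Lemma 1(c). Thus $\mathbb P_\theta(G^c)\le CT^{-2}$.

Let
$$G_H=\{\omega>H,\ \ |W_t|\le T^{-3}\text{ for }2n'\le t\le H\}.$$
The stalling stage contributes at least $\Lambda^3/2$ to the sum in (B.5), so $G\subset G_H$.

### B.2 Regret of ILS with Delayed Testing

**Proof of Lemma 4.** On $G_H$, Lemma 1(a) shows that $r_t$ and $g_t$ stay within $T^{-2}$ of $r_{2n'}$ for $2n'\le t\le H$. Therefore $J_H\le\sum_{t\le H}(p_t-r_{2n'})^2\le C\Lambda^{12}$. It remains to bound the probability of $G_H\cap\{|r_{2n'}-p^*|\le2x\}$, and we may assume $x\le\ell/4$.

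The factor $\lambda$ is a function of $\epsilon_1-\epsilon_3$. It has a bounded density on $[1,2]$ and is independent of $\epsilon_1+\epsilon_3$ and of the other shocks. So, given $\lambda$, we have $\hat\theta_n\sim\mathcal N(\theta,\sigma^2\mathcal J_n^{-1})$. By design, $\mathcal J_n=\operatorname{diag}(1,\lambda)\,\mathcal J^\circ\operatorname{diag}(1,\lambda)$ for a nonrandom matrix $\mathcal J^\circ$.

Consider the following reference experiment with parameter $\theta'$. Start at time $n$ with design matrix $\mathcal J^\circ$ and an estimate drawn from $\mathcal N(\theta',\sigma^2(\mathcal J^\circ)^{-1})$. Run stage 2 with unprojected estimates, aborting if a price is undefined or outside $[0,u]$. Output the final neutral price $r^\circ$, or $\infty$ if the run aborts or that price is undefined. These rules involve neither $\lambda$ nor $\theta'$.

Least squares, $\varphi$ and the neutral price are all equivariant under dividing prices by $\lambda$ and multiplying slopes by $\lambda$. Given $\lambda$, we can therefore couple the actual run with the reference experiment at $\theta'=(\alpha,\lambda\beta)$ so that $r_{2n'}=\lambda r^\circ$ on $G_H$.

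Let $f_\lambda$ be the density of the reference data. Its Fisher information for $\lambda$ is at most $Cn'$, because prices are bounded. For fixed data, the set of $\lambda\in[1,2]$ with $|\lambda r^\circ-p^*|\le2x$ has length at most $Cx$. By Fubini's theorem, the probability in question is at most
$$Cx\int\sup_{\lambda\in[1,2]}f_\lambda\le Cx\Big(1+\int_1^2\!\!\int|\partial_\lambda f_\lambda|\,d\lambda\Big)\le Cx\sqrt{n'}=C\Lambda^6x .$$
The unmarked integrals are over the data, and the last inequality is Cauchy–Schwarz. ■

**Proof of Lemma 5.** It suffices to show that $J_{t_{k+1}}\ge j_k$ whenever $k\le A$ and $t_{k+1}\le T$. The lemma then follows by monotonicity of $J_t$ for $t\ge8H$, and it is trivial for $t<8H$. For $k<\Lambda^5$ the claim follows from $J_n\asymp\Lambda^8$. Suppose that $k\ge\Lambda^5$ and $J_{t_{k+1}}<j_k$.

The interval $\mathcal I_k$ contains at least $\nu k/2$ tests. Each is followed by a run of at least $cHk^2/\nu\ge ck^4$ greedy steps. Over such a run $\sum J_t^{-2}\ge c\Lambda^8$, so (B.5) gives $|W_t|\le T^{-3}$ at its end.

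At every test time in $\mathcal I_k$ other than the first, we therefore have $|y_t|\asymp\eta$ and
$$J_{t+1}|m_t(r_{t+1})|\le j_k(T^{-3}+C\eta/t)=o(\eta).$$
By Lemma 1(b) and (B.2), $|Y_{t+1}|\ge c\eta(|\epsilon_{t+1}|-o(1))$. By (G1), the values of $|Y|$ at the starts of the runs sum to at least $c\eta\nu k\ge ck$. The values at the ends of the runs sum to $o(1)$.

At a greedy step, $y_t$ has the sign of $W_t$ and $|y_t|\asymp|W_t|$. Multiplying Lemma 1(b) by $J_{t+1}\operatorname{sgn}W_t$ gives the following discrete Tanaka inequality:
$$|Y_{t+1}|\ge|Y_t|-CJ_t|y_t|/t+\gamma_t|y_t|(\epsilon_{t+1}+b_t).$$
Sum it over the greedy steps in $\mathcal I_k$. Using $\sum y_t^2\le Cj_k$, Cauchy–Schwarz, (B.2) and (G2),
$$ck\le o(1)+Cj_k\sqrt{\frac{j_k}{Hk^3}}+C\Lambda\sqrt{j_k}\le\frac{Ck}\Lambda .$$
This is impossible for $T\ge T_0$. ■

**Proof of Lemma 6.** Condition on $\mathcal F_H$ throughout. The sum of $1/t$ over all test times is at most $C\nu/H\le CT^{-1/3}$, whereas $\delta\ge T^{-1/6}$. So the test steps before $\omega$ move $r_t$ by at most $\delta/8$ in total.

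*Step 1: Bound the escape time.* Let $t^*=H\Lambda^9\delta^{-3}$, and note that $\Lambda^3/\delta\le A$. On $G$, Lemma 5 and (B.1) give $|g_t-p^*|\le C\delta/\sqrt\Lambda\le\delta/4$ for $t\ge t^*$.

For $t^*\le t<\zeta$, the neutral price lies in an interval of length $\delta$ whose distance from $p^*$ is $\delta/2$. By Lemma 1(a), each greedy step moves it toward $p^*$ by at least $\delta/(12t)$. Hence $\sum_{t^*\le t<\zeta}1/t\le C$, that is, $\zeta\le Ct^*$.

*Step 2: Derive a drift inequality.* Define
$$\bar J_k=\Lambda^{-4}\min\{\delta^{-2},\sqrt{t_k}\}.$$
Let $\tau$ be the first $t\ge H$ at which $J_t>\bar J_k$, where $k$ is the block containing $t$. Let $\zeta'$ be the first $t\ge H$ with $|r_t-r_H|\ge\delta/4$. Put $\tau^\circ=\min\{\tau,\zeta',\omega,T\}$.

Fix $t\in[H,\tau^\circ)$. Then $J_t\le\Lambda^{-4}\min\{\delta^{-2},\sqrt t\}$ and $|r_t-p^*|\le2\delta$. By (B.1) and Lemma 1(c),
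$$|W_t|+|g_t-\bar p_t|\le C\sqrt{\Lambda/J_t}. \tag{B.6}$$

Suppose first that the greedy price is charged, so that $x_t=g_t-\bar p_t$. Let $\bar\epsilon_t=(\hat\theta_t-\theta)\cdot v(\bar p_t)$, which satisfies $|\bar\epsilon_t|\le\sqrt{\Lambda/t}$. We have the identities
$$b_t=-\bar\epsilon_t-(\hat\beta_t-\beta)x_t,\qquad W_t=2\beta(r_t-p^*)+\bar\epsilon_t+(\hat\beta_t-\beta)(2r_t-\bar p_t).$$
Also $a_tW_t=\gamma_tz_t/J_{t+1}$, $\ \gamma_t/(2r_t-\bar p_t)=1+O(1/t)$, and $z_t=x_t+O(J_t/t)$. Eliminating $\hat\beta_t-\beta$ gives
$$a_tb_t=-\frac{x_t^2}{J_{t+1}}+O\Big(\frac{\sqrt{\Lambda/t}}{J_t}+\frac{\delta|x_t|}{J_t}+\frac{|x_t|}t\Big).$$
The leading term cancels against $\log(J_{t+1}/J_t)\le x_t^2/J_{t+1}+Cx_t^4/J_t^2$. By (B.6) and the bounds on $J_t$, each of the four error terms is $O(\Lambda^{-3/2}J_t^{-2})$. So (B.3) and (B.4), with $\varpi=1-1/\Lambda$, yield
$$\mathbb E_\theta\big[|Y_{t+1}|^\varpi\mid\mathcal F_t\big]\le|Y_t|^\varpi\Big(1-\frac c{\Lambda J_t^2}\Big). \tag{B.7}$$

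Now let $t$ be a test time. For fixed $\epsilon_{t+1}$, the quantity
$$Y_{t+1}=J_{t+1}m_t(r_{t+1})+\gamma_ty_t(\epsilon_{t+1}+b_t)$$
is a $C(1+|\epsilon_{t+1}|)$-Lipschitz function of $p_{t+1}$. This is because $r_{t+1}$ has derivative $O(1/t)$, $J_{t+1}\le Ct$, and $J_{t+1},\gamma_t,y_t,b_t$ have bounded derivatives. Compare the test price with the greedy price, using subadditivity of $|\cdot|^\varpi$ and $\eta^\varpi\le C\eta$. We find that (B.7) holds with $C\eta$ added to its right side.

Sum these inequalities through block $k$. We have $|Y_H|\le1$, and $|Y_t|\le C|Y_t|^\varpi$ because $|Y_t|\le CT$. Therefore
$$\mathbb E_\theta\sum_{H\le t<\tau^\circ\wedge t_{k+1}}\frac{|W_t|}{J_t}\le C\Lambda k\qquad\text{for all }k\ge1. \tag{B.8}$$

*Step 3: The neutral price moves first.* On $G\cap\{\zeta<T,\ \zeta'\le\tau\}$ we have $\tau^\circ=\zeta'\le\zeta$. The greedy steps before $\zeta'$ move $r_t$ by at least $\delta/8$, so
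$$\delta\le C\sum_{H\le t<\tau^\circ}\frac{|W_t|}t\le CJ_\zeta\sum_{H\le t<\tau^\circ}\frac{|W_t|}{tJ_t}.$$
By (B.8), this event contributes at most $C\Lambda\delta^{-1}\sum_kk/t_k\le C\Lambda/(H\delta)$ to the expectation of $1/J_\zeta$.

*Step 4: The information grows first.* Consider the part of $G\cap\{\zeta<T,\ \tau<\zeta'\}$ on which $\tau$ lies in block $k$. There $\tau^\circ=\tau$ and $|r_\zeta-r_\tau|\ge\delta/4$. Lemma 1 and Cauchy–Schwarz give $\delta\le C\sqrt{J_\zeta/t_k}$. Hence
$$J_\zeta\ge c\max\{\bar J_k,\ t_k\delta^2\}.$$

To bound the probability of this event, use $J_{t+1}-J_t\le C(W_t^2+d_t^2+J_t^2/t^2)$. Over $H\le t<\tau^\circ\wedge t_{k+1}$, the last two terms sum to at most $Ck$, and (B.6) gives $W_t^2\le C\sqrt{\Lambda\bar J_k}\,|W_t|/J_t$. By Lemma 4 and (B.8),
$$\mathbb E_\theta J_{\tau^\circ\wedge t_{k+1}}\le C\Lambda^{12}+Ck+C\Lambda^{3/2}k\sqrt{\bar J_k}.$$
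By Markov's inequality, the event has probability at most $C\Lambda^{12}k/\sqrt{\bar J_k}$. This bound is trivially true when $\bar J_k<1$.

For both $j=\delta^{-2}$ and $j=\sqrt{t_k}$ we have $\sqrt j\,\max\{j,t_k\delta^2\}\ge t_k\delta$. In the second case, bound the maximum below by the geometric mean. So block $k$ contributes at most $C\Lambda^{18}k/(t_k\delta)$ to the expectation of $1/J_\zeta$. Summing over $k$ and adding Step 3 completes the proof. ■

**Proof of Theorem 2.** The first $2n'$ periods, the squared test deviations and the event $G^c$ contribute at most $C(\Lambda^{12}+A)$ to the regret. By (B.1), it remains to bound the expectation of $\Lambda\sum_{n\le t<T}J_t^{-1}$ on $G$. On this event, Lemma 5 gives
$$\Lambda\sum_{n\le t<s}J_t^{-1}\le C\Lambda^5\big(H^{2/3}s^{1/3}+s/A^2\big),\qquad s\le T. \tag{B.9}$$

If $\delta<\Lambda^3/A$, take $s=T$. The right side is at most $C\Lambda^5T/A^2$, since $A\le T^{1/6}$. By Lemma 4, this case contributes at most $C\Lambda^{14}T/A^3$.

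If $\delta\ge\Lambda^3/A$, split the sum at $\zeta$. By Lemma 6 and (B.9), the part before $\zeta$ is at most $C\Lambda^8H/\delta$. The remaining part is empty if $\zeta=T$ and is at most $\Lambda T/J_\zeta$ otherwise. Its conditional expectation is therefore at most $C\Lambda^{19}T/(H\delta)$.

Applying Lemma 4 to dyadic ranges of $\delta$ gives
$$\mathbb E_\theta\big[\delta^{-1};\ G_H\cap\{\delta\ge\Lambda^3/A\}\big]\le C\Lambda^6\log T .$$
So the second case contributes at most $C\Lambda^{26}\sqrt T$. Since $\sqrt T\le T/A^3$, the theorem follows. ■

**Proof of Theorem 3.** (i) For $q\le1$, the budget implies $\sum_t|d_t|\le A:=\max\{1,u\}B$. If $A\le T^{1/6}$, combine Theorem 1 with (2.1). Otherwise $T/B^3\le C\sqrt T$, and (2.1) suffices.

For the upper bound, apply Theorem 2 with $\nu=1$ and $A=\lfloor\min\{cB,T^{1/6}\}\rfloor$. By (3.2), the budget is respected when $c$ is small.

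(ii) For the upper bound, take $A=\lfloor T^{1/6}\rfloor$, with $\nu=1$ if $q\le1$ and $\nu=A$ if $q>1$.

For the lower bound, take $A=T^{1/6-\varepsilon}$ and $\xi=A^5/T$. If $q\le1$, the budget implies $\sum_t|d_t|\le A$ for large $T$. If $1<q\le2$, then $\min\{|d|,d^2/\xi\}\le|d|^q\xi^{1-q}$ and
$$A\xi^{q-1}=T^{(2-q)/6-(5q-4)\varepsilon}\ge T^{\upsilon(q)-6\varepsilon}.$$
In both cases (3.1) holds, and Theorem 1 gives regret at least $cT^{1/2+3\varepsilon}$. ■
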